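\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\HU}{\mathcal{HU}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\own}{\mathit{own}}
\newcommand{\In}{\mathit{In}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{On positive queries and least Herbrand models:\\
how many spare constants a quantifier prefix needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent gave a condition on the alphabet under which a universally quantified
conjunction of atoms is true in the least Herbrand model of a definite program
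iff it follows from the program. We determine how far this extends to positive
sentences. Given a quantifier prefix, and finite sets of function symbols
allowed in programs and in queries, we find the exact number of further
constants needed for the equivalence to hold for all such programs and
queries. The number can be zero, linear or exponential in the length of the
prefix, or infinite. Whether an individual positive query satisfies the
equivalence for all programs is undecidable.
\end{abstract}

\section{Introduction}

Let $P$ be a definite program and $\M_P$ its least Herbrand model. Whether
\begin{equation}\label{eq:main}
  \M_P\models Q \quad\text{iff}\quad P\models Q
\end{equation}
holds for a sentence $Q$ depends on the symbols of the language which $P$ does
not use. The failure of (\ref{eq:main}) for positive sentences is known as the
universal query problem \citep{Prz89}. The usual remedy is to enlarge the
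alphabet, by infinitely many constants or by a non-constant function symbol
absent from both $P$ and $Q$ \citep{Maher88}.

When $Q$ is a universally quantified conjunction of atoms, less is needed.
\citet[Th.\,13]{Drabent16} proved (\ref{eq:main}) under each of two
assumptions:
\begin{itemize}
\item[(a)] some non-constant function symbol of the language is absent from
$P$ (it may occur in $Q$);
\item[(b)] every atom $A$ of $Q$ has at most as many variables as there are
constants absent from $P$ and $A$.
\end{itemize}
He also showed that this is optimal for conjunctions with distinct predicate
symbols, if only the set of function symbols of $P$ is known.

Neither assumption suffices once existential quantifiers are allowed. For (a),
take the alphabet $\{a,f\}$, with $f$ unary, and
$P=\{\,p(a,Z).\ \ p(X,X).\,\}$. The sentence $\forall X\exists Y\,p(X,f(Y))$
is true in $\M_P$. It becomes false when a constant is added, so it does not
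follow from $P$. For (b), take the program
\[
  m(X,[X|L]).\qquad m(X,[Y|L])\gets m(X,L).\qquad m([\,],L).\qquad m([Y|K],L).
\]
If the alphabet consists of the list constructors and any finite set of
constants, then $\exists L\forall X\,m(X,L)$ is true in the least Herbrand
model, as $L$ can list the constants. With infinitely many constants it is
false.

This paper finds the exact limits of both assumptions. We fix a finite set
$F_0$ of function symbols for programs, a finite set $F_1$ of additional
symbols for queries, and a quantifier prefix $w$. Constants outside
$F_0\cup F_1$ are called spare. Theorem~\ref{th:main} gives an explicit number
$\kappa(w)$ such that (\ref{eq:main}) holds for all these programs and all
these positive queries with prefix $w$ iff there are at least $\kappa(w)$
spare constants. Assumptions (a) and (b) correspond to $w=\forall^k$. Three
other consequences are as follows; in them $r$ is the greatest arity in $F_1$.
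\begin{itemize}
\item No spare constant is needed iff every $\forall$ of $w$ is followed by
fewer than $r$ existential quantifiers. So the arity of the symbol in (a),
irrelevant for universal queries, determines how far (a) extends.
\item If $F_0$ has a symbol of arity at least 2, then finitely many spare
constants suffice exactly for the prefixes $\forall^*\exists^*$ when $r=0$,
and exactly for $\forall^*\exists^*\forall^*$ when $r=1$.
\item If $F_0$ has no such symbol, then finitely many suffice for each prefix,
whatever the size of the program and of the query. However, for
$e\geq r\geq2$ the prefix $\exists\forall\exists^e$ needs exactly $2^e+1$ of
them, although it has a single universal quantifier.
\end{itemize}
All the lower bounds are attained by finite sets of facts and by quantified
atoms. We also show that the classification of prefixes cannot be refined to a
decidable classification of individual queries
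(Proposition~\ref{prop:undecidable}).

\paragraph{Related work.}
That infinitely many new constants suffice for all positive sentences is a
standard property of free models. \citet{CMM15} use a canonical model with
infinitely many new constants to decide entailment between quantified
conjunctions. \citet[Th.\,4.17]{Chen19} treats $\forall^*\exists^*$ sentences
in a two-sorted logic by means of a set with one element per universal
variable. In both papers the queries are relational. We know of no earlier
exact bound for queries with function symbols and alternating quantifiers.

Two ideas are borrowed from other areas. Giving very large values to the
universal variables, and reading a formal solution off the values of the
existential ones, goes back to the work of \citet{Merzlyakov66} on free groups.
The bound $2^e$ comes from graph theory: Lemma~\ref{lemma:count} is a version
for terms of the anti-isolation lemma (see \citealp{PW18}). The tight form of
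that lemma is given by \citet[Lemma 2.3]{HSW25} and rests on the work of
\citet{BCR18} on fault-tolerant reachability.

\paragraph{Preliminaries.}
For the basic notions of logic programming see \citet{Apt97}. A program is a
possibly infinite set of definite clauses, and a fact is a clause with empty
body. Equality is not built in. Predicate symbols of every arity are available
without limit. A free variable in a formula to the right of $\models$ is read
universally. An expression is \emph{over} a set $F$ if all its function symbols
(constants included) are in $F$. Following \citet{Drabent16}, an \emph{alien}
w.r.t.\ $F$ is a non-variable term whose main symbol is outside $F$. Variables
and constants have height 0.

The Herbrand universe $\HU$ is assumed to be nonempty. Since $\M_P$ is a model
of $P$, only the ``only if'' part of (\ref{eq:main}) can fail. To show
$P\not\models Q$ it is enough to falsify $Q$ in the least Herbrand model of $P$
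for a larger alphabet.

Section~\ref{sec:def} defines $\kappa(w)$. Section~\ref{sec:lift} shows how one
ground instance of a query can establish that the query follows from a program.
The counting lemma is proved in Section~\ref{sec:count}, and the main results
in Section~\ref{sec:main}.

\section{Definitions}\label{sec:def}

Here we describe the alphabets and queries under consideration, and the number
which will turn out to be the threshold for (\ref{eq:main}).

The set of function symbols of the language is a disjoint union
$F_0\cup F_1\cup S$, where $F_0,F_1$ are finite and $S$ consists of constants,
called \emph{spare}. Let $c\in\{0,1,\ldots,\infty\}$ be the number of spare
constants. (A non-constant symbol outside $F_0\cup F_1$ would make the problem
easy, see Remark~\ref{rem:unused}.) Let $r$ be the greatest arity of a symbol
of $F_1$, with $r=0$ if $F_1=\emptyset$.

From now on programs are over $F_0$. A \emph{(positive) query} is a sentence
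\[
  Q \;=\; w_1X_1\cdots w_nX_n\,\psi
\]
over $F_0\cup F_1$, where $w_i\in\{\forall,\exists\}$, the variables $X_i$ are
distinct, and the \emph{matrix} $\psi$ is built from atoms by $\land$ and
$\lor$. The word $w=w_1\cdots w_n$ is the \emph{prefix} of $Q$. Position $i$
and variable $X_i$ are called universal or existential according to $w_i$. For
a universal position $i$ let
\begin{itemize}
\item[] $k_i$ be the number of universal positions $\leq i$,
\item[] $a_i$ be the number of existential positions $<i$,
\item[] $e_i$ be the number of existential positions $>i$.
\end{itemize}
A universal position $i$ is \emph{exposed} if $e_i\geq r$. Informally, the
query then has enough variables left to test the main symbol of $X_i$. Every
universal position preceding an exposed one is exposed.

We distinguish three kinds of alphabets, and define a function $\lambda$ for
each.
\begin{center}
\begin{tabular}{lll}
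\emph{monadic}: & all arities in $F_0\cup F_1$ are $\leq1$, & $\lambda(e)=1$;\\
\emph{mixed}: & all arities in $F_0$ are $\leq1$, and $r\geq2$,
   & $\lambda(e)=2^e$;\\
\emph{polyadic}: & some arity in $F_0$ is $\geq2$, & $\lambda(e)=\infty$.
\end{tabular}
\end{center}
Roughly, $\lambda(e)$ is the number of constants which can be stored in one
term so that each of them can be found there with the help of $e$ existential
variables. Finally, let
\begin{equation}\label{eq:kappa}
  \kappa(w)=\max\{\,k_i+a_i\,\lambda(e_i)\mid
       i \text{ is an exposed position of } w\,\},
\end{equation}
where $\max\emptyset=0$ and $0\cdot\infty=0$.

\begin{example}
Some values of $\kappa$ are listed below.
\begin{center}
\begin{tabular}{l|cc|c|cc}
 & \multicolumn{2}{c|}{monadic} & mixed & \multicolumn{2}{c}{polyadic}\\
$w$ & $r=0$ & $r=1$ & $r=2$ & $r=0$ & $r=1$\\ \hline
$\forall^k$ & $k$ & 0 & 0 & $k$ & 0\\
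$\forall\exists$ & 1 & 1 & 0 & 1 & 1\\
$\exists\forall$ & 2 & 0 & 0 & $\infty$ & 0\\
$\forall\exists\forall$ & 3 & 1 & 0 & $\infty$ & 1\\
$\exists\forall\exists$ & 2 & 2 & 0 & $\infty$ & $\infty$\\
$\exists\forall\exists^e$, $e\geq2$ & 2 & 2 & $2^e+1$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
\end{example}

\section{On ground instances and logical consequences}\label{sec:lift}

\citet[Cor.\,5]{Drabent16} shows that all the maximal aliens in an answer of a
program may be replaced by variables. This section adapts the idea to queries
with existential variables. Now some aliens have to be kept, namely those built
by the query itself.

Consider a query $Q=w_1X_1\cdots w_nX_n\,\psi$ and a substitution
$\theta=\{X_1/v_1,\ldots,X_n/v_n\}$ with $v_1,\ldots,v_n\in\HU$. Let
\[
  N=\{\,t\theta\mid t\text{ is a non-variable term occurring in }\psi\,\},
\]
where occurrences within other terms count. We call $\theta$ \emph{separating}
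if the values of the universal variables are distinct aliens w.r.t.\ $F_0$, and
none of them is in $N$. For a separating $\theta$ and a new variable $W$,
define a mapping $h$ from $\HU$ to terms:
\[
  h(u)=\begin{cases}
   X_i & \text{if $u=v_i$ and $i$ is universal},\\
   f(h(u_1),\ldots,h(u_m)) & \text{if $u=f(u_1,\ldots,u_m)$, and
        $f\in F_0$ or $u\in N$},\\
   W & \text{otherwise.}
  \end{cases}
\]
As $\theta$ is separating, the definition is unambiguous. Note that $X_i$ can
occur in $h(u)$ only if $i$ is universal and $v_i$ is a subterm of $u$. Let
$\eta$ be the substitution with $X_j\eta=h(v_j)$ for $j=1,\ldots,n$. It does
not change the universal variables. By induction on $t$,
\begin{equation}\label{eq:commute}
  h(t\theta)=t\eta\qquad\text{for each term $t$ occurring in $\psi$}.
\end{equation}

\begin{lemma}\label{lemma:lift}
Let $P$ be a program and $\theta$ be separating for $Q$. Assume that $X_i$ does
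not occur in $h(v_j)$ whenever $j<i$. If $\M_P\models\psi\theta$ then
$P\models Q$.
\end{lemma}

The assumption on occurrences is a linear constant restriction in the sense of
\citet{BS96}.

\begin{proof}
Extend $h$ to ground atoms and clauses by applying it to the arguments of
atoms. Since $h$ commutes with the symbols of $F_0$, it maps each ground
instance of a clause of $P$ to an instance of the same clause. Hence the ground
atoms $B$ such that $P\models h(B)$ form a Herbrand model of $P$, and this
model includes $\M_P$. By (\ref{eq:commute}), $P\models A\eta$ for each atom
$A$ of $\psi$ such that $A\theta\in\M_P$. As $\psi$ is built by $\land,\lor$
only, $P\models\psi\eta$.

Take any model of $P$, and fix a value for $W$ in it. For an existential $j$,
each variable of $X_j\eta$ is $W$ or a universal variable preceding $X_j$. So
the terms $X_j\eta$ define Skolem functions for $Q$ in the model.
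\end{proof}

If $\M_P\models Q$ then a substitution $\theta$ with $\M_P\models\psi\theta$
can be built from left to right. At a universal position we may choose any
$v_i\in\HU$. At an existential position we take a value for which the rest of
$Q$ remains true. It is thus enough to make the universal choices so that
Lemma~\ref{lemma:lift} applies, whatever the existential values are.

\begin{remark}\label{rem:unused}
The lemma does not depend on $S$ consisting of constants. Suppose that the
language has a non-constant symbol $g$ absent from $P$ and $Q$. Give to each
universal variable a value with main symbol $g$, higher than all the previous
values. Then the lemma applies, so (\ref{eq:main}) holds for every prefix, as
the observation of \citet{Maher88} leads one to expect. Any other finite
program and query fit the setting of Section~\ref{sec:def}: let $F_0$ be the
function symbols of $P$, and $F_1$ the remaining ones of $Q$.
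\end{remark}

\section{Constants accessible in terms}\label{sec:count}

For a mixed alphabet, the value of an existential variable may contain all the
spare constants. We show that only a bounded number of them can be located
there by a query, however large its terms are.

Let $\Sigma$ be a set of function symbols, $D$ a set of constants disjoint from
$\Sigma$, and $y_1,\ldots,y_a$ ground terms over $\Sigma\cup D$. A constant
$d\in D$ is \emph{$e$-accessible} in $y_1,\ldots,y_a$ if
\begin{equation}\label{eq:access}
  y_j=t\,\{Y_1/y_1,\ldots,Y_a/y_a,\ X/d,\ Z_1/z_1,\ldots,Z_e/z_e\}
\end{equation}
for some $j$, some ground terms $z_1,\ldots,z_e$ over $\Sigma\cup D$, and some
term $t$ over $\Sigma$ which contains $X$ and has no variables but those
displayed.

\begin{example}\label{ex:tree}
Let $\circ$ be a binary symbol of $\Sigma$. Define sets of terms
\[
  T_0=\{X\},\qquad T_m=\{\,t\circ Z_m,\ Z_m\circ t\mid t\in T_{m-1}\,\}.
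\]
Let $y$ be a complete binary tree of height $e$, built by $\circ$ from $2^e$
constants of $D$. Each of its leaves $d$ is $e$-accessible in $y$. The term
$t\in T_e$ describes the branch leading to $d$, and $z_1,\ldots,z_e$ are the
subtrees adjacent to the branch.
\end{example}

A variable may occur in $t$ many times, so one could hope to do better by using
deep terms with repeated subterms. This is impossible. The proof below carries
over to terms the doubling of farthest minimum cuts of \citet{BCR18}.

\begin{lemma}\label{lemma:count}
At most $a\,2^e$ constants are $e$-accessible in $y_1,\ldots,y_a$.
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ consists of constants and one binary symbol
$\circ$. Indeed, treat each $f\in\Sigma$ as a constant and rewrite
$f(t_1,\ldots,t_m)$ as $(\cdots(f\circ t_1)\circ\cdots)\circ t_m$ throughout.
This translation commutes with substitution and keeps the occurrences of
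variables, so accessible constants remain accessible.

\emph{Closed sets.}
Let $U$ be the finite set of subterms of $y_1,\ldots,y_a$. Call $A\subseteq U$
closed if it contains the constants of $\Sigma\cap U$, and contains each
$s\circ s'\in U$ for which $s,s'\in A$. For $B\subseteq U$ let $\cl B$ be the
least closed superset of $B$. The basis and the rank of a closed set $A$ are
\[
  \beta(A)=(A\cap D)\cup\{\,s\circ s'\in A\mid s\notin A\text{ or }
  s'\notin A\,\},\qquad \rho(A)=|\beta(A)|.
\]
By induction on terms, $A=\cl{\beta(A)}$. Also $\beta(\cl B)\subseteq B$, since
a member of $\cl B\setminus B$ is a constant of $\Sigma$ or has both arguments
in $\cl B$. For closed $A,A'$ we have
\begin{equation}\label{eq:submodular}
  \rho(A\cap A')+\rho(\cl{A\cup A'})\leq\rho(A)+\rho(A').
\end{equation}
To see this, note first that $\beta(A\cap A')$ and $\beta(\cl{A\cup A'})$ are
subsets of $\beta(A)\cup\beta(A')$. A term belonging to both these subsets lies
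in $A\cap A'$, and either is in $D$ or has an argument outside $A\cup A'$. So
it belongs to $\beta(A)\cap\beta(A')$, and (\ref{eq:submodular}) follows.

\emph{A chain of closed sets.}
We construct closed sets $L_0\subseteq\cdots\subseteq L_e$ with
$\rho(L_m)\leq a2^m$. The rank of $\cl{\{y_1,\ldots,y_a\}}$ is at most $a$. Let
$L_0$ be maximal, under inclusion, among its closed supersets of rank $\leq a$.
Given $L_m$, let $B$ be obtained from $\beta(L_m)$ by replacing each term
$s\circ s'$ by $s$ and $s'$. Then $\rho(\cl B)\leq|B|\leq a2^{m+1}$. Let
$L_{m+1}$ be maximal among the closed supersets of $\cl B$ of rank
$\leq a2^{m+1}$. Note that $L_{m+1}$ contains all the members of $L_m$ and all
their arguments.

By maximality, each closed proper superset of $L_m$ has rank greater than
$\rho(L_m)$. So (\ref{eq:submodular}) with $A'=L_m$ gives
\begin{equation}\label{eq:drop}
  \rho(A\cap L_m)<\rho(A)\qquad\text{for each closed }A\not\subseteq L_m .
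\end{equation}
As $L_e\cap D\subseteq\beta(L_e)$, it is enough to show that every
$e$-accessible constant is in $L_e$.

\emph{Accessible constants.}
Suppose that (\ref{eq:access}) holds and $d\notin L_e$. Let $\sigma$ be the
substitution in (\ref{eq:access}), and put
\[
  A=\cl{\{\,V\sigma\mid V\text{ is a variable of }t\,\}},\qquad A_m=A\cap L_m .
\]
For each subterm $t'$ of $t$, the term $t'\sigma$ is a subterm of $y_j$ and
belongs to $A$. Follow a branch of $t$ from the root to an occurrence of $X$,
and apply $\sigma$ to the subterms met. We obtain terms
$p_0=y_j,\ p_1,\ldots,p_l=d$ of $A$. For $q<l$, both arguments of $p_q$ are in
$A$ and one of them is $p_{q+1}$.

For each $m\leq e$ this sequence begins in $L_m$ and ends outside of it. If
$m<e$, its first term outside $L_m$ is in $L_{m+1}$. Thus
$A_{m+1}\not\subseteq L_m$ for $m<e$, and $A\not\subseteq L_e$. By
(\ref{eq:drop}),
\[
  \rho(A_0)<\rho(A_1)<\cdots<\rho(A_e)<\rho(A),
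\]
so $\rho(A)\geq\rho(A_0)+e+1$.

On the other hand $y_1,\ldots,y_a\in L_0$. Hence $A=\cl G$, where $G$ consists
of $\beta(A_0)$, of $d$, and of those $z_i$ for which $Z_i$ occurs in $t$. So
$\beta(A)\subseteq G$ and $|G|\leq\rho(A_0)+e+1$. Let $p_{q+1}$ be the first
term of the sequence outside $L_0$. Then $p_q\in\beta(A_0)\subseteq G$. But
$p_q\notin\beta(A)$, as both its arguments are in $A$. Thus
$\rho(A)\leq\rho(A_0)+e$, a contradiction.
\end{proof}

\section{Characterization of positive consequences by the least Herbrand model}
\label{sec:main}

We now prove that $\kappa(w)$ spare constants are sufficient, and then that
they are necessary. At the end we turn from prefixes to individual queries.

\begin{theorem}[The number of spare constants]\label{th:main}
Let the alphabet consist of disjoint finite sets $F_0,F_1$ and of $c\leq\infty$
spare constants, with $\HU\neq\emptyset$. For any prefix $w$ the following are
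equivalent.
\begin{itemize}
\item[(i)] $c\geq\kappa(w)$.
\item[(ii)] Equivalence (\ref{eq:main}) holds for every program $P$ over $F_0$
and every positive query $Q$ over $F_0\cup F_1$ with prefix $w$.
\item[(iii)] It holds for all such $P,Q$ where $P$ is a finite set of facts and
the matrix of $Q$ is an atom.
\end{itemize}
\end{theorem}

Clearly (ii) implies (iii).

\begin{proof}[Proof that (i) implies (ii)]
Let $\M_P\models Q$. We build $\theta=\{X_1/v_1,\ldots,X_n/v_n\}$ with
$\M_P\models\psi\theta$ from left to right, as described after
Lemma~\ref{lemma:lift}.

\emph{The choice at an exposed position $i$.}
The previous universal positions are exposed, and have obtained $k_i-1$
distinct spare constants. Let $D$ be the set of the other spare constants, and
$\Sigma=F_0\cup F_1\cup(S\setminus D)$. Let $y_1,\ldots,y_{a_i}$ be the values
of the previous existential variables. If the alphabet is mixed, forbid the
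constants of $D$ which are $e_i$-accessible in $y_1,\ldots,y_{a_i}$. Otherwise
forbid those which occur in $y_1,\ldots,y_{a_i}$.

The number of forbidden constants is finite and at most $a_i\lambda(e_i)$. For
a mixed alphabet this is Lemma~\ref{lemma:count}. For a monadic one it holds as
a ground term contains just one constant, and for a polyadic one it is trivial.
If $c=\infty$ then $D$ is infinite. Otherwise
$|D|=c-k_i+1>a_i\lambda(e_i)$ by (i). So we can choose as $v_i$ a constant of
$D$ which is not forbidden.

\emph{The choice at a universal position $i$ which is not exposed.}
Here $r>e_i\geq0$. Take $f\in F_1$ of arity $r$ and any constant $b_0$. Let
$b_{m+1}=f(b_m,\ldots,b_m)$, so that $b_m$ has height $m$. Let $\delta\geq1$
exceed the heights of all the terms in $\psi$, and let $H$ be the greatest
height of $v_1,\ldots,v_{i-1}$ (or 0 if $i=1$). Choose
\[
  v_i=f(b_{H+\delta},\,b_{H+2\delta},\ldots,b_{H+r\delta}).
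\]
This term is higher than all the previous values.

\emph{The substitution $\theta$ is separating.}
The universal values are distinct aliens w.r.t.\ $F_0$. No spare constant is in
$N$, since none occurs in $\psi$. Suppose that $v_i\in N$, where $i$ is
universal and not exposed. So $v_i=f(t_1,\ldots,t_r)\theta$ for a term
$f(t_1,\ldots,t_r)$ occurring in $\psi$. For $l=1,\ldots,r$ the height of $t_l$
is less than $\delta$, while $t_l\theta=b_{H+l\delta}$. Hence $t_l$ contains a
variable $V_l$, and $V_l\theta=b_m$ for some $m$ with
\[
  H+(l-1)\delta<m\leq H+l\delta .
\]
These intervals are disjoint, so $V_1,\ldots,V_r$ are distinct. Their values
are higher than $v_1,\ldots,v_{i-1}$. They are lower than $v_i$, hence lower
than the values of the later universal variables. Thus $V_1,\ldots,V_r$ are
existential variables following $X_i$, which contradicts $e_i<r$.

\emph{No $X_i$ occurs in $h(v_j)$ for $j<i$.}
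Suppose otherwise. Fix such a $j$, and take the greatest $i$ for which $X_i$
occurs in $h(v_j)$. Position $j$ is existential, since $h(v_j)=X_j$ for a
universal $j$. Position $i$ is universal and $v_i$ is a subterm of $v_j$. By
the choice of $v_i$, this is possible only if $i$ is exposed and the alphabet
is mixed.

Call a term over $F_0\cup F_1$, with variables among $X_1,\ldots,X_n$, a
\emph{pattern} if it contains $X_i$ and no universal variable following $X_i$.
We claim that if $u\in\HU$, and $h(u)$ contains $X_i$ but no $X_l$ with $l>i$,
then $u=s\theta$ for some pattern $s$.

The claim is proved by induction on $u$. If $u=v_i$, take $s=X_i$. Otherwise
the second case of the definition of $h$ applies to $u=f(u_1,\ldots,u_m)$, and
$X_i$ occurs in some $h(u_q)$. By the inductive assumption $u_q=s'\theta$ for a
pattern $s'$. If $f\in F_0$ then $m=1$, as the alphabet is mixed, and we take
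$s=f(s')$. If $f\notin F_0$ then $u\in N$, so $u=t\theta$ for a term
$t=f(t_1,\ldots,t_m)$ occurring in $\psi$. By (\ref{eq:commute}),
$h(u)=t\eta$. As $\eta$ does not change universal variables, $t$ contains no
universal variable following $X_i$. Replacing the argument $t_q$ of $t$ by $s'$
gives the required pattern.

By the claim, $v_j=s\theta$ for a pattern $s$. Replace in $s$ the universal
variables preceding $X_i$ by their values, which are constants from the set
$\Sigma$ used at position $i$. The remaining variables are $X_i$, some of the
$a_i$ existential variables before it, and some of the $e_i$ existential
variables after it. So $v_i$ is $e_i$-accessible in $y_1,\ldots,y_{a_i}$,
contrary to its choice.

Now $P\models Q$ by Lemma~\ref{lemma:lift}.
\end{proof}

The counterexamples below extend the pigeonhole construction of
\citet[Prop.\,15]{Drabent16}. There a constant is used up only by being the
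value of a universal variable. Here each existential variable preceding
position $i$ uses up $\lambda(e_i)$ further constants.

\begin{proof}[Proof that (iii) implies (i)]
Assume that $c<k_i+a_i\lambda(e_i)$ for an exposed position $i$. In particular
$c$ is finite. Write $e=e_i$, and let $Z_1,\ldots,Z_e$ be the existential
variables following $X_i$. We first construct a counterexample whose matrix is
a disjunction of atoms.

Program $P$ contains the fact $\eq(V,V)$ and, for each $g\in F_0$, the fact
$\own(g(V_1,\ldots,V_m))$, where $m$ is the arity of $g$. We also need a
disjunction of atoms $\In(X,Y)$, in which $Z_1,\ldots,Z_e$ may occur.
\begin{itemize}
\item For a monadic alphabet, $\In(X,Y)$ is $\eq(Y,X)$.
\item For a mixed alphabet, let $s\circ t$ stand for $f(s,t,\ldots,t)$, where
$f\in F_1$ has arity $r$. Then $\In(X,Y)$ is $\bigvee_{t\in T_e}\eq(Y,t)$, with
$T_e$ as in Example~\ref{ex:tree}.
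\item For a polyadic alphabet, let $s\circ t$ stand for $g(s,t,\ldots,t)$,
where $g\in F_0$ has arity $\geq2$. Then $\In(X,Y)$ is $\mathit{mem}(X,Y)$, and
$P$ additionally contains the facts
$\mathit{mem}(V_l,\,V_1\circ(V_2\circ\cdots(V_c\circ V_0)\cdots))$ for
$l=1,\ldots,c$.
\end{itemize}
There are no other clauses in $P$. In each case two properties hold.
\begin{itemize}
\item[(A)] For every set $C$ of at most $\lambda(e)$ spare constants there is
$y_C\in\HU$ such that $\M_P\models\exists Z_1\cdots\exists Z_e\,\In(d,y_C)$ for
all $d\in C$.
\item[(B)] If a ground instance of $\In(X,Y)$ is true in the least Herbrand
model of $P$ for some extension of the alphabet, then the value of $X$ is a
subterm of the value of $Y$.
\end{itemize}
Property (B) is immediate. In (A), any ground term will do for $C=\emptyset$.
Otherwise $y_C$ is, respectively, the only member of $C$, a complete binary
tree of height $e$, or a term $d_1\circ(\cdots(d_c\circ d_0)\cdots)$. The
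leaves of the last two are the members of $C$, repeated if necessary.

Let $Q$ have prefix $w$, and let its matrix $\psi$ be the disjunction, over all
the universal positions $l\leq i$, of the formulae
\begin{equation}\label{eq:matrix}
  \own(X_l)\ \lor\bigvee_{f\in F_1}\eq(X_l,f(Z_1,\ldots,Z_{m_f}))
  \ \lor\bigvee_{\substack{j<l\\ w_j=\forall}}\eq(X_l,X_j)
  \ \lor\bigvee_{\substack{j<l\\ w_j=\exists}}\In(X_l,X_j).
\end{equation}
Here $m_f$ is the arity of $f$; note that $m_f\leq r\leq e$.

To show $\M_P\models Q$ we describe how to choose the existential values. A
spare constant is \emph{used} if it is the value of a previous universal
variable, or belongs to one of the previous sets $C_j$ introduced next. At an
existential position $j<i$, let $C_j$ consist of $\lambda(e)$ unused spare
constants, or of all of them if there are fewer. Give $X_j$ the value
$y_{C_j}$.

Suppose that each universal $X_l$ with $l\leq i$ obtains an unused spare
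constant. Then such a constant is still available at position $i$, so each
$C_j$ has $\lambda(e)$ elements. Hence $c\geq k_i+a_i\lambda(e)$, contrary to
the assumption. So for some universal $l\leq i$ the value of $X_l$ has its main
symbol in $F_0$, or has it in $F_1$, or equals a previous universal value, or
belongs to $C_j$ for some $j<l$. These are the four parts of (\ref{eq:matrix}).
In each case $Z_1,\ldots,Z_e$ can be chosen to make the corresponding part
true, in the last case by (A). The universal variables following $X_i$ do not
occur in $\psi$. Thus $\M_P\models Q$.

Now add infinitely many new constants to the alphabet. Give to each universal
variable a new constant which does not occur in the previous values. In the
least Herbrand model for this alphabet all the parts of (\ref{eq:matrix}) are
then false, the last one by (B). Thus $P\not\models Q$.

It remains to remove the disjunctions. Let $\psi$ be
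$q_1(\vec s_1)\lor\cdots\lor q_m(\vec s_m)$, and let $\psi'$ be the atom
$p(\vec s_1,\ldots,\vec s_m)$. For each $l=1,\ldots,m$ and each fact
$q_l(\vec t\,)$ of $P$, let $P'$ contain the fact
\[
  p(\vec W_1,\ldots,\vec W_{l-1},\,\vec t,\,\vec W_{l+1},\ldots,\vec W_m),
\]
where the tuples $\vec W_j$ consist of distinct new variables. For any
extension of the alphabet, a ground instance of $\psi'$ is true in the least
Herbrand model of $P'$ iff the same instance of $\psi$ is true in that of $P$.
So both arguments above apply to $P'$ and $w_1X_1\cdots w_nX_n\,\psi'$, and
(iii) fails.
\end{proof}

In these counterexamples every symbol of $F_0$ occurs in the program, and every
symbol of $F_1$ in the query. So the bound is not lowered by knowing the exact
sets of function symbols used.

\begin{example}
Let $F_0=\emptyset$, $F_1=\{\circ\}$ with $\circ$ binary, and
$P=\{\eq(V,V)\}$. The construction gives the query
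\begin{align*}
  \exists Y\,\forall X\,\exists Z_1\exists Z_2\ \bigl(\,
  \eq(X,Z_1\circ Z_2)
  &\lor\eq(Y,(X\circ Z_1)\circ Z_2)\lor\eq(Y,(Z_1\circ X)\circ Z_2)\\
  &\lor\eq(Y,Z_2\circ(X\circ Z_1))\lor\eq(Y,Z_2\circ(Z_1\circ X))\,\bigr)
\end{align*}
(we omit the false disjunct $\own(X)$). It does not follow from $P$. With four
spare constants it is true in $\M_P$; take $Y=(d_1\circ d_2)\circ(d_3\circ d_4)$.
With five, (\ref{eq:main}) holds for every query over $\{\circ\}$ with this
prefix and every program without function symbols.
\end{example}

The consequences announced in the Introduction are read off
(\ref{eq:kappa}).

\begin{corollary}
In the setting of Theorem~\ref{th:main}:
\begin{enumerate}
\item $\kappa(w)=0$ iff every $\forall$ in $w$ is followed by fewer than $r$
existential quantifiers. For $r=1$ this means $w\in\exists^*\forall^*$.
\item For a polyadic alphabet, $\kappa(w)$ is finite iff no exposed position is
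preceded by an existential one, and then it is the number of exposed positions.
For $r=0$ the condition means $w\in\forall^*\exists^*$, and for $r=1$ it means
$w\in\forall^*\exists^*\forall^*$.
\item For a monadic alphabet, $\kappa(w)$ is the last exposed position of $w$
(or 0 if there is none).
\item For a mixed alphabet, $\kappa(w)$ is finite, and
$\kappa(\exists\forall\exists^e)=2^e+1$ for $e\geq r$.
\end{enumerate}
\end{corollary}

The necessity result of \citet[Prop.\,15]{Drabent16} is finer than
Theorem~\ref{th:main} in one respect. It concerns a single query, a universal
conjunction with distinct predicate symbols, and tells by counting variables
and constants whether (\ref{eq:main}) holds for all programs. For positive
queries no such test exists.

\begin{proposition}\label{prop:undecidable}
Let $F_0=\{0,s\}$, with $s$ unary, and $F_1=S=\emptyset$. It is undecidable
whether a given positive query with prefix $\forall\forall\exists\exists$
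satisfies (\ref{eq:main}) for all programs over $F_0$. The same holds when only
finite programs are considered.
\end{proposition}

\begin{proof}
A domino system consists of a finite set $T$ and relations
$R_1,R_2\subseteq T^2$. A tiling is a mapping $\tau\colon\mathbb N^2\to T$ such
that $(\tau(m,n),\tau(m+1,n))\in R_1$ and $(\tau(m,n),\tau(m,n+1))\in R_2$ for
all $m,n$. It is periodic if, for some $q\geq1$, always
$\tau(m+q,n)=\tau(m,n)=\tau(m,n+q)$. No decidable set contains all the systems
without a tiling and none of those with a periodic tiling
(\citealp{GK72}; see also \citealp[Section 3.1]{BGG97}).

Given a system, let $\mathit{Cover}$ be
$\forall X\forall Y\bigvee_{t\in T}p_t(X,Y)$, and let $\mathit{Clash}$ be
\[
  \exists U\exists V\Bigl(
  \bigvee_{(t,t')\notin R_1}\bigl(p_t(U,V)\land p_{t'}(s(U),V)\bigr)\ \lor
  \bigvee_{(t,t')\notin R_2}\bigl(p_t(U,V)\land p_{t'}(U,s(V))\bigr)\Bigr).
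\]
(We disregard the trivial systems with $R_1=R_2=T^2$.) Let $Q$ be the prenex
form of $\mathit{Cover}\lor\mathit{Clash}$ with prefix
$\forall\forall\exists\exists$.

Assume that there is no tiling, and that $\M_P\models Q$. Then
$\M_P\models\mathit{Clash}$, since otherwise choosing for each $m,n$ some $t$
with $p_t(s^m(0),s^n(0))\in\M_P$ would give a tiling. As
$\kappa(\exists\exists)=0$, we have $P\models\mathit{Clash}$, and so
$P\models Q$. Thus (\ref{eq:main}) holds for all programs.

Assume that there is a tiling $\tau$ with period $q$. Let $P$ consist of the
facts $p_{\tau(m,n)}(s^m(0),s^n(0))$ for $m,n<q$, and of the clauses
\[
  p_t(s^q(X),Y)\gets p_t(X,Y),\qquad p_t(X,s^q(Y))\gets p_t(X,Y)
  \qquad(t\in T).
\]
For any extension of the alphabet, the least Herbrand model of $P$ is
$\{\,p_{\tau(m,n)}(s^m(0),s^n(0))\mid m,n\in\mathbb N\,\}$. So
$\M_P\models\mathit{Cover}$. After adding one constant, both $\mathit{Cover}$
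and $\mathit{Clash}$ are false. Thus (\ref{eq:main}) fails for the finite
program $P$.

A decision procedure for either problem would therefore separate the two
classes of domino systems.
\end{proof}

\section{Conclusion}

For universal conjunctions, one non-constant function symbol absent from the
program, or one spare constant per variable, makes truth in the least Herbrand
model the same as logical consequence. For positive queries over given finite
sets of function symbols, the exact requirement for a prefix $w$ is
$\kappa(w)$ spare constants. A symbol of arity $r$ which occurs in the query
but not in the program takes care of just those universal quantifiers that are
followed by fewer than $r$ existential ones. The remaining universal
quantifiers need constants. In the worst case their number is linear,
exponential or infinite, according to whether symbols of arity at least 2 are
allowed nowhere, only in queries, or also in programs. The bound is the best
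possible for each prefix, and no algorithm can recognize the individual queries
for which the equivalence holds for all programs.

\end{document}
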